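# Optimal Discretization of Carleman Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many nodes are needed, in the worst case, to discretize the normal equation of a linear inverse problem and its Tikhonov solution with a prescribed accuracy. The answer is sharp up to absolute constants for every sequence of eigenvalues.

## 1. Introduction

This paper is about the smallest number of nodes with which a linear inverse problem can be discretized.

To be specific, let $\gamma$ map a measure space $(X,\nu)$ into a Hilbert space $\mathcal H$, let $(Af)(x)=\langle f,\gamma(x)\rangle$ be the associated Carleman operator, and consider the equation

$$Af=g .$$

Choosing nodes $x_1,\dots,x_\ell$ and weights $a_1,\dots,a_\ell>0$ replaces $\nu$ by a discrete measure, $A$ by a sampling operator $A_{\mathbf x}$, and $g$ by a vector $\mathbf y$ of values. Caponnetto et al. (2004) showed that the effect on Tikhonov regularization is controlled by two *noise levels*,

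$$\delta_1=\|A_{\mathbf x}^*\mathbf y-A^*g\|,\qquad \delta_2=\|A_{\mathbf x}^*A_{\mathbf x}-A^*A\| . \tag{1}$$

They estimated them for Riemann sums, through the oscillation of $\gamma$, and for random samples, where the order is $\ell^{-1/2}$.

We ask how small the noise levels can be made by the *best* choice of nodes and weights, when the only assumption is a bound $t_1\ge t_2\ge\dots$ on the eigenvalues of $A^*A$. We prove that the number of nodes needed for $\delta_2\le\delta$ is, up to absolute constants,

$$\sum_{j\ge1}\ \max_{k\ge1}\ \min\Big\{k,\ \frac{t_jt_k}{\delta^2}\Big\}, \tag{2}$$

for every summable sequence and every $\delta\le t_1/2$. A similar formula holds for $\delta_1$, uniformly over a ball of data. For instance, if $t_j=j^{-2\alpha}$ with $\alpha>1/2$, the optimal noise level has order $\ell^{-\alpha}$. There is no logarithmic factor and no hypothesis on the eigenfunctions, whereas the known sparsification bounds in terms of stable rank give $\ell^{-1/2}$.

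Section 2 contains the upper and lower bounds and their comparison with earlier work. Section 3 gives the consequences for Tikhonov regularization and evaluates (2) in three examples. The Appendix proves the sparsification result used in the upper bound.

## 2. Main results

Both quantities in (1) are errors in the approximation of a product $A^*B$ of two Carleman operators, so in this section we study such products.

Hilbert spaces are real and separable, and $l_2$ is the space of square summable sequences, with canonical basis $(e_j)$. Operators carry the uniform norm, and $v\otimes w=\langle\cdot,w\rangle v$.

By a *Carleman map* we mean a measurable map $\gamma$ from $X$ to a Hilbert space with $\int\|\gamma\|^2d\nu<\infty$. We write $T_\gamma=\int\gamma\otimes\gamma\,d\nu$, which is the trace class operator $A^*A$. A *spectrum* is a non-increasing summable sequence $t=(t_j)_{j\geq1}$ of non-negative numbers with $t_1>0$. The map $\gamma$ has *type* $t$ if the $j$-th largest eigenvalue of $T_\gamma$ is at most $t_j$ for all $j$.

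A *rule* $\mathbf x$ is a finite list of nodes $x_i\in X$ and weights $a_i>0$. It is *exact* on an integrable function $w$ if $\sum_i a_iw(x_i)=\int w\,d\nu$. We set $(A_{\mathbf x}f)_i=\langle f,\gamma(x_i)\rangle$, where $\mathbb R^\ell$ has the scalar product $\sum_ia_iy_iy_i'$. If $\beta$ is a second Carleman map on $(X,\nu)$, with operator $B$, the error of the rule is

$$E_{\mathbf x}(\gamma,\beta)=A_{\mathbf x}^*B_{\mathbf x}-A^*B=\sum_i a_i\,\gamma(x_i)\otimes\beta(x_i)-\int\gamma\otimes\beta\,d\nu .$$

For bounded operators $U,V$ we have

$$E_{\mathbf x}(U\gamma,V\beta)=U\,E_{\mathbf x}(\gamma,\beta)\,V^* . \tag{3}$$

**Definition 1** *For two spectra $t,u$ and $\delta>0$, let*

$$h_j=\max_{k\ge1}\min\Big\{k,\frac{t_ju_k}{\delta^2}\Big\},\qquad h'_k=\max_{j\ge1}\min\Big\{j,\frac{t_ju_k}{\delta^2}\Big\},$$

$$N(t,u;\delta)=\sum_jh_j+\sum_kh'_k .$$

The maxima exist because spectra tend to zero. The number $N$ is non-decreasing in the products $t_ju_k/\delta^2$, and for $c\ge1$

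$$\min\Big\{1,\frac{t_ju_1}{\delta^2}\Big\}\le h_j\le\frac{t_ju_1}{\delta^2},\qquad N(t,u;\delta/c)\le c^2N(t,u;\delta). \tag{4}$$

The symmetric bounds hold for $h'_k$. In particular, $N$ is finite.

Our first result says that a multiple of $N$ nodes is always enough.

**Proposition 2** *There is an absolute constant $C$ with the following property. If $\gamma,\beta$ have types $t,u$ and $0<\delta\le\sqrt{t_1u_1}$, then some rule with at most $C\,N(t,u;\delta)$ nodes satisfies*

$$\|E_{\mathbf x}(\gamma,\beta)\|\le\delta .$$

*Finitely many such requirements on the same space $(X,\nu)$ can be met by a single rule, whose number of nodes is at most the sum of the corresponding bounds.*

**Proof** We make finitely many matrix entries of the error vanish. We then cut the rest of the matrix into blocks whose errors decay geometrically away from a diagonal. Proposition 11 of the Appendix will provide a rule that meets all the conditions at once.

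*Step 1. Normal form.* Let $t_j^0\le t_j$ be the non-zero eigenvalues of $T_\gamma$, with orthonormal eigenvectors $f_j$. The functions $\phi_j=\langle\gamma,f_j\rangle/\sqrt{t_j^0}$ are orthonormal in $L^2(X,\nu)$. Put $\phi_j=0$ when $j$ exceeds the rank, and define $\psi_k$ from $\beta$ in the same way.

Round the positive numbers among $t_j$ and $(18/\delta)^2u_k$ up to the nearest integer power of $4$, obtaining spectra $\hat t$ and $\hat u$. Set

$$\hat\gamma=\big(\hat t_j^{1/2}\phi_j\big)_j,\qquad\hat\beta=\big(\hat u_k^{1/2}\psi_k\big)_k .$$

We remove a null set from $X$, so that these maps take values in $l_2$ and $\gamma,\beta$ have no component in the kernels of $T_\gamma,T_\beta$. Then $\gamma=U\hat\gamma$ and $\beta=V\hat\beta$ everywhere, with $\|U\|\le1$ and $\|V\|\le\delta/18$. By (3), it is enough to obtain $\|E_{\mathbf x}(\hat\gamma,\hat\beta)\|\le18$. By (4), $N(\hat t,\hat u;1)\le72^2N(t,u;\delta)$.

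From now on we drop the hats, take $\delta=1$ in Definition 1, and write $N=N(t,u;1)$ and $E=E_{\mathbf x}(\gamma,\beta)$. We have $t_1u_1\ge1$, hence $N\ge1$.

*Step 2. The exact entries.* Let

$$\Lambda=\{(j,k):\ t_ju_k>\min\{h_j,h'_k\}\}.$$

If $t_ju_k>h_j$, the definition of $h_j$ forces $k\le h_j$. Likewise, $t_ju_k>h'_k$ forces $j\le h'_k$. Therefore

$$|\Lambda|\le N,\qquad t_ju_k>1\ \text{ for }(j,k)\in\Lambda . \tag{5}$$

Our first condition is

**(a)** the rule is exact on $\phi_j\psi_k$ for every $(j,k)\in\Lambda$.

Under this condition the matrix entries of $E$ vanish on $\Lambda$.

*Step 3. The staircase.* Suppose that $(j,k)\notin\Lambda$ and $j'\ge j$, and write $t_{j'}=ct_j$ with $0\le c\le1$. Then $h_{j'}\ge ch_j\ge t_{j'}u_k$ and $h'_k\ge t_{j'}u_k$, so $(j',k)\notin\Lambda$. The same argument applies to the second index.

Let $k(j)$ be the least $k$ with $(j,k)\notin\Lambda$. It is non-increasing in $j$ and eventually equal to $1$. Denote its values by $1=k_1<\dots<k_R$, put $k_{R+1}=\infty$, and define

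$$J_r=\{j:k(j)=k_r\},\quad K_s=\{k:k_s\le k<k_{s+1}\},\quad\tau_r=\max_{j\in J_r}t_j,\quad\sigma_s=u_{k_s}.$$

The complement of $\Lambda$ is the union of the rectangles $J_r\times K_s$ with $r\le s$. If $P_r,Q_s$ are the coordinate projections onto $J_r,K_s$, condition (a) gives

$$E=\sum_{r\le s}P_rEQ_s . \tag{6}$$

Whether $(j,k)$ belongs to $\Lambda$ depends only on the values $t_j$ and $u_k$. Hence $\tau_1<\dots<\tau_R=t_1$ and $u_1=\sigma_1>\dots>\sigma_R$. These numbers are powers of $4$ or zero, so

$$\tau_r\le4^{r-s}\tau_s,\qquad\sigma_s\le4^{r-s}\sigma_r\qquad(r\le s). \tag{7}$$

Put $H_r=\sum_{j\in J_r}h_j$ and $H'_s=\sum_{k\in K_s}h'_k$. The rectangles $J_r\times K_r$ and $J_s\times K_s$ do not meet $\Lambda$. Thus $t_j\sigma_r\le h_j$ on $J_r$ and $\tau_su_k\le h'_k$ on $K_s$. Together with (7), this gives

$$\sigma_s\sum_{j\in J_r}t_j+\tau_r\sum_{k\in K_s}u_k\le4^{r-s}(H_r+H'_s)\qquad(r\le s). \tag{8}$$

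Let $\theta_{rs}=2^{(r-s)/2}$. We call a block $(r,s)$ with $r\leq s$ *large* if $\tau_r\sigma_s\ge\theta_{rs}^2$, and *small* otherwise.

*Step 4. Large blocks.* For a large block, define a map into $l_2\oplus l_2$ and a tolerance by

$$\xi_{rs}=\Big(\frac{P_r\gamma}{\sqrt{2\tau_r}},\frac{Q_s\beta}{\sqrt{2\sigma_s}}\Big),\qquad\epsilon_{rs}=\frac{\theta_{rs}}{\sqrt{\tau_r\sigma_s}}\le1 .$$

Then $\|T_{\xi_{rs}}\|\le1$, and (8) yields

$$\sum_{\text{large}}\frac{\operatorname{Tr}T_{\xi_{rs}}}{\epsilon_{rs}^2}\le\frac12\sum_{r\le s}2^{r-s}(H_r+H'_s)\le N . \tag{9}$$

Our second condition is

**(b)** $\|E_{\mathbf x}(\xi_{rs},\xi_{rs})\|\le\epsilon_{rs}$ for every large block.

An off-diagonal corner of this operator is $P_rEQ_s/(2\sqrt{\tau_r\sigma_s})$. So (b) implies $\|P_rEQ_s\|\le2\theta_{rs}$.

*Step 5. Small blocks.* Let

$$\bar\gamma=\big(\min\{1,t_ju_1\}^{1/2}\phi_j\big)_j,\qquad\bar\beta=\big(\min\{1,t_1u_k\}^{1/2}\psi_k\big)_k .$$

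The operators $T_{\bar\gamma}$ and $T_{\bar\beta}$ have norm at most $1$, and by (4)

$$\operatorname{Tr}T_{\bar\gamma}+\operatorname{Tr}T_{\bar\beta}\le N. \tag{10}$$

Our last condition is

**(c)** $\|E_{\mathbf x}(\bar\gamma,\bar\gamma)\|\le1$ and $\|E_{\mathbf x}(\bar\beta,\bar\beta)\|\le1$.

It gives $\sum_ia_i\bar\gamma(x_i)\otimes\bar\gamma(x_i)\le2I$. The map $P_r\gamma$ is the image of $\bar\gamma$ under a diagonal operator whose squared entries are at most $\max\{\tau_r,1/u_1\}$. Arguing in the same way for $\beta$, we get

$$\|A_{\mathbf x}P_r\|^2\le2\max\{\tau_r,1/u_1\},\qquad\|B_{\mathbf x}Q_s\|^2\le2\max\{\sigma_s,1/t_1\}.$$

The product of the two maxima is one of the four numbers

$$\tau_r\sigma_s,\qquad\frac{\tau_r}{t_1},\qquad\frac{\sigma_s}{u_1},\qquad\frac1{t_1u_1}.$$

For a small block the first is below $\theta_{rs}^2$. By (7), the second and third are at most $4^{r-s}\le\theta_{rs}^2$. We claim that the fourth is at most $4^{2-R}\le4\theta_{rs}^2$. For $R=1$ this follows from $t_1u_1\ge1$. For $R\ge2$ we have $J_2\times\{1\}\subset\Lambda$, so $\tau_2u_1>1$ by (5), while $t_1\ge4^{R-2}\tau_2$ by (7). This proves the claim. Hence, for a small block,

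$$\|P_rEQ_s\|\le\|A_{\mathbf x}P_r\|\,\|B_{\mathbf x}Q_s\|+\|AP_r\|\,\|BQ_s\|\le4\theta_{rs}+\theta_{rs}.$$

*Step 6. Conclusion.* For fixed $d$, the operators $P_rEQ_{r+d}$ act between mutually orthogonal subspaces, so the norm of their sum is the largest of their norms. By (6), conditions (a), (b) and (c) imply

$$\|E\|\le5\sum_{d\ge0}2^{-d/2}<18 .$$

By (5), (9) and (10), Proposition 11 applies with $m\le N$ and $D\le2N$. It gives a rule with at most $3\cdot10^8N$ nodes satisfying the three conditions. For several requirements, we apply it once to the union of the lists of conditions. ■

The next proposition shows that the count cannot be lowered, even if negative weights are allowed.

**Proposition 3** *Let $t,u$ be spectra and $0<\delta\le\frac12\sqrt{t_1u_1}$. There are Carleman maps $\gamma,\beta$ of types $t,u$ on a finite set such that every rule with real weights and $\|E_{\mathbf x}(\gamma,\beta)\|\le\delta$ has at least $N(t,u;\delta)/448$ nodes. If $t=u$, one can take $\beta=\gamma$.*

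**Proof** After dividing both spectra by $\delta$, we may assume that $\delta=1$ and $t_1u_1\ge4$. By symmetry, we may also assume that $\sum_jh_j\ge N/2$. Let

$$\Sigma_1=\sum_{h_j<8}h_j,\qquad\Sigma_2=\sum_{h_j\ge8}h_j .$$

We construct one example that needs $\Sigma_1/160$ nodes and one that needs $\Sigma_2/64$ nodes. The larger of these numbers is at least $(\Sigma_1+\Sigma_2)/224\ge N/448$.

*First example.* By (4), $\Sigma_1\le8\sum_j\min\{1,t_ju_1\}$. Choose $n$ so large that

$$\Sigma_1\le16\sum_{j\le2^{n+1}}\min\{1,t_ju_1\}. \tag{11}$$

Let $X=\{1,\dots,2^n\}$ with the uniform probability. For $0\le b\le n$, let $\mathcal D_b$ be its partition into $2^b$ equal intervals. Put $d_b=t_{2^b}-t_{2^{b+1}}$ for $b<n$ and $d_n=t_{2^n}$, and define

$$\gamma(x)=\Big(\sqrt{2^bd_b}\;\mathbf 1_I(x)\Big)_{b\le n,\ I\in\mathcal D_b},\qquad\beta(x)=\sqrt{u_1}\in\mathbb R .$$

Then $AA^*=\sum_bd_b\mathbb E_b$, where $\mathbb E_b$ is the conditional expectation with respect to $\mathcal D_b$. These projections are nested and have rank $2^b$. So the eigenvalues of $AA^*$ are

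$$t'_j=\sum_{b:\,2^b\ge j}d_b=t_{2^{\lceil\log_2j\rceil}}\in[t_{2j-1},t_j],\qquad j\le2^n,$$

and $\gamma$ has type $t$.

Take a rule with $\ell$ nodes and error at most $1$. It is not empty, because the empty rule has error $\sqrt{t_1u_1}$. Let $a(I)$ be the sum of the weights in $I$, and let $a_*=a(X)$. At most $\min\{\ell,2^b\}$ intervals of $\mathcal D_b$ contain a node, so the Cauchy–Schwarz inequality gives

$$2^b\sum_{I\in\mathcal D_b}\big(a(I)-2^{-b}\big)^2\ge\frac{2^ba_*^2}{\min\{\ell,2^b\}}-2a_*+1=(1-a_*)^2+a_*^2\,\frac{(2^b-\ell)_+}{\ell}.$$

Multiplying by $u_1d_b$ and summing over $b$, we obtain

$$1\ge\|E_{\mathbf x}(\gamma,\beta)\|^2\ge t_1u_1(1-a_*)^2+\frac{a_*^2}{\ell}\sum_{\ell<j\le2^n}t'_ju_1 .$$

The first term forces $a_*\ge1/2$, and then the last sum is at most $4\ell$. Consequently

$$\sum_{j\le2^{n+1}}\min\{1,t_ju_1\}\le2\sum_{j\le2^n}\min\{1,t'_ju_1\}\le10\,\ell ,$$

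and (11) gives $\ell\ge\Sigma_1/160$.

If $t=u$, the unit vector $f=A^*\mathbf 1/\sqrt{t_1}$ satisfies $\langle\gamma(x),f\rangle=\beta(x)$. By (3), $\|E_{\mathbf x}(\gamma,\beta)\|\le\|E_{\mathbf x}(\gamma,\gamma)\|$, so the bound also holds for the pair $(\gamma,\gamma)$.

*Second example.* Assume $\Sigma_2>0$, and choose a parity such that the indices of that parity contribute at least half of $\Sigma_2$. For $r\ge3$, let $J_r$ now denote the set of indices of that parity with $2^r\le h_j<2^{r+1}$. Let $K_r$ be the set of the $2^{r-3}$ integers of the opposite parity in $(2^{r-2},2^{r-1}]$. If $j\in J_r$, some $k\ge2^r$ satisfies $t_ju_k\ge2^r$. Since $u$ is non-increasing,

$$t_ju_k\ge2^r\quad\text{on }J_r\times K_r. \tag{12}$$

Let $X=\bigcup_rJ_r\times K_r$ with the counting measure. This set is finite because $\sum_j h_j<\infty$. On $J_r\times K_r$ define

$$\gamma(j,k)=\sqrt{t_j/|K_r|}\;e_j,\qquad\beta(j,k)=\sqrt{u_k/|J_r|}\;e_k .$$

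The operator $T_\gamma$ is diagonal, with $j$-th entry $t_j$ or $0$, so $\gamma$ has type $t$. Likewise $\beta$ has type $u$.

Only the point $(j,k)$ contributes to the entry $(j,k)$ of $E_{\mathbf x}(\gamma,\beta)$. If a point of $J_r\times K_r$ is not a node, then by (12) the square of its entry is at least $2^r/(|J_r||K_r|)$. Suppose that fewer than half of the points of a non-empty rectangle $J_r\times K_r$ are nodes. The corresponding block of the error then has squared Hilbert–Schmidt norm greater than $2^{r-1}$. Its rank is at most $2^{r-3}$, so its norm exceeds $2$. Therefore $\|E_{\mathbf x}(\gamma,\beta)\|\le2$ implies

$$\ell\ge\frac12\sum_r2^{r-3}|J_r|\ge\frac1{32}\sum_r\sum_{j\in J_r}h_j\ge\frac{\Sigma_2}{64}.$$

If $t=u$, let $\zeta=(\gamma+\beta)/\sqrt2$. By the choice of parities, $T_\zeta\le T_\gamma+T_\beta\le\operatorname{diag}(t_j)$, so $\zeta$ has type $t$. The maps $\gamma$ and $\beta$ are coordinate projections of $\sqrt2\,\zeta$. Hence $\|E_{\mathbf x}(\gamma,\beta)\|\le2\|E_{\mathbf x}(\zeta,\zeta)\|$, and the bound holds for the pair $(\zeta,\zeta)$. ■

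The two propositions determine the following quantities.

**Definition 4** *Let $\ell(t,u;\delta)$ be the least $\ell$ such that every pair of Carleman maps of types $t,u$, on any measure space, has a rule with at most $\ell$ nodes and error at most $\delta$. Let $\ell(t;\delta)$ be defined in the same way with the restriction $\beta=\gamma$.*

**Theorem 5** *For all spectra $t,u$ and all $0<\delta\le\frac12\sqrt{t_1u_1}$,*

$$\frac1{448}\,N(t,u;\delta)\le\ell(t,u;\delta)\le C\,N(t,u;\delta).$$

*When $u=t$, the same bounds hold for $\ell(t;\delta)$.*

**Proof** Combine Propositions 2 and 3. ■

Several known results are extreme cases of this theorem.

If $A$ and $B$ have ranks $p$ and $q$, the theorem of Richter (1957) gives an exact rule with $pq$ nodes. This corresponds to the bound $h_j\le q$. Rules that are exact on products are also the tool used by Cloninger et al. (2026) to approximate kernels.

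Batson et al. (2012) obtained relative error $\epsilon$ with $O((p+q)/\epsilon^2)$ nodes. Cohen et al. (2016) replaced the rank by the stable rank; see also Friedland and Youssef (2019). In our notation their bound is $O\big((u_1\sum_jt_j+t_1\sum_ku_k)/\delta^2\big)$, which corresponds to $h_j\le t_ju_1/\delta^2$. It has order $\delta^{-2}$ however fast the eigenvalues decay.

If $B$ has rank one, the problem is kernel quadrature, and $N$ is within a factor $2$ of $\sum_j\min\{1,t_ju_1/\delta^2\}$. We claim nothing new in this case. After the work of Bach (2017) and Hayakawa et al. (2022), the optimal order follows from Dolbeault et al. (2023) for signed weights and is due to Neumayer et al. (2026) for positive weights. Lower bounds of the kind given by our first example are in Krieg and Vybíral (2023).

To our knowledge, the order for general spectra was not known. It comes from choosing between exactness and sparsification separately for each eigenvalue, which is what the minimum in Definition 1 expresses.

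**Remark 6** *One cannot obtain Proposition 2 by treating $\gamma\otimes\beta$ as a vector in the space of Hilbert–Schmidt operators and applying a quadrature bound. Take the second example with a single $d\times d$ square and all non-zero eigenvalues equal to $1$. Accuracy $1/2$ needs at least $d^2/2$ nodes in the Hilbert–Schmidt norm, and only $O(d)$ nodes in the uniform norm.*

**Remark 7** *Theorem 5 remains true if the eigenvalues are required to equal $t_j$ and $u_k$. Indeed, write each map in the examples in its eigenbasis, add new atoms to $X$ to carry the missing eigenfunctions, and raise the eigenvalues to the prescribed ones. By (3), this cannot decrease the error.*

*Nor does boundedness of the kernel reduce $\ell(t;\delta)$. Replacing $\nu$ by $c\nu$ and $\gamma$ by $\gamma/\sqrt c$, where $c(x)=\|\gamma(x)\|^2/\operatorname{Tr}T_\gamma$, only rescales the weights. It makes $\nu$ a probability and $\|\gamma\|^2$ a constant not exceeding $\sum_jt_j$.*

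Theorem 5 concerns the worst kernel with a given spectrum, and a particular kernel may need fewer nodes. The construction uses the measure $\nu$ and the eigenfunctions. We have not tried to optimize the constants.

## 3. Discretization

We now return to the equation $Af=g$. Write $T=A^*A$ and $T_{\mathbf x}=A_{\mathbf x}^*A_{\mathbf x}$. The exact and discrete Tikhonov solutions are

$$f_0^\lambda=(T+\lambda)^{-1}A^*g,\qquad f_{\mathbf x}^\lambda=(T_{\mathbf x}+\lambda)^{-1}A_{\mathbf x}^*\mathbf y,\qquad y_i=g(x_i).$$

We let the datum range over the functions $g=\langle v,\beta(\cdot)\rangle$ with $\|v\|\le1$. These form the unit ball of a reproducing kernel Hilbert space, which need not lie in the range of $A$.

**Corollary 8** *Let $\gamma,\beta$ have types $t,u$, and let $0<\delta_1\le\frac12\sqrt{t_1u_1}$ and $0<\delta_2\le\frac12t_1$. There is a rule with at most*

$$C\big(N(t,u;\delta_1)+N(t,t;\delta_2)\big)$$

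*nodes whose noise levels (1) are at most $\delta_1$ and $\delta_2$ for all these data. In the worst case this number is optimal up to an absolute factor. For this rule and every $\lambda>0$,*

$$\|f_{\mathbf x}^\lambda-f_0^\lambda\|\le\frac{\delta_1+\delta_2\|f_0^\lambda\|}{\lambda}.$$

**Proof** We have $A_{\mathbf x}^*\mathbf y-A^*g=E_{\mathbf x}(\gamma,\beta)v$. So the rule is given by Proposition 2, applied to the pairs $(\gamma,\beta)$ and $(\gamma,\gamma)$ together. Optimality follows from Proposition 3, applied to the larger of the two terms. The last inequality follows from

$$(T_{\mathbf x}+\lambda)(f_{\mathbf x}^\lambda-f_0^\lambda)=(A_{\mathbf x}^*\mathbf y-A^*g)-(T_{\mathbf x}-T)f_0^\lambda .\qquad\blacksquare$$

### 3.1 Regularized solutions

For data $g=Af$ we can also find the number of nodes needed to reproduce the Tikhonov solution itself. Let $\ell_{\rm reg}(t;\lambda,\epsilon)$ be the least $\ell$ such that every map of type $t$ has a rule with at most $\ell$ nodes satisfying

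$$\|f_{\mathbf x}^\mu-f_0^\mu\|\le\epsilon\|f\|\qquad\text{for all }f\in\mathcal H\text{ and all }\mu\ge\lambda. \tag{13}$$

The rule depends neither on $f$ nor on $\mu$, so the regularization parameter can be chosen after the data are seen.

**Corollary 9** *Let $0<\lambda\le t_1$, $0<\epsilon\le1/16$ and $t^\lambda_j=\min\{1,t_j/\lambda\}$. Then, with absolute constants,*

$$\ell_{\rm reg}(t;\lambda,\epsilon)\asymp N(t^\lambda,t^\lambda;\epsilon).$$

*The lower bound holds even if (13) is required only for $\mu=\lambda$.*

**Proof** We have $f_{\mathbf x}^\mu-f_0^\mu=\Delta_\mu f$, where $\Delta_\mu=\mu(T+\mu)^{-1}-\mu(T_{\mathbf x}+\mu)^{-1}$. Put

$$Z_\mu=(T+\mu)^{-1/2}(T_{\mathbf x}-T)(T+\mu)^{-1/2}.$$

The map $(T+\lambda)^{-1/2}\gamma$ has type $t^\lambda$. By Proposition 2 and (4), some rule with at most $4C\,N(t^\lambda,t^\lambda;\epsilon)$ nodes satisfies $\|Z_\lambda\|\le\epsilon/2$. For $\mu\ge\lambda$ we have $\|Z_\mu\|\le\|Z_\lambda\|$ and

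$$\Delta_\mu=\mu\,(T+\mu)^{-1/2}Z_\mu(I+Z_\mu)^{-1}(T+\mu)^{-1/2}.$$

Hence $\|\Delta_\mu\|\le\epsilon$.

For the lower bound, apply Proposition 3 with both spectra equal to $\lambda t^\lambda$ and with $\delta=8\epsilon\lambda\le\lambda/2$. The resulting map has type $t$, and $\|T\|\le\lambda$. If $\|\Delta_\lambda\|\le\epsilon$, then $\lambda(T_{\mathbf x}+\lambda)^{-1}\ge(\frac12-\epsilon)I\geq\frac14I$. It follows that

$$\|T_{\mathbf x}-T\|=\lambda^{-1}\|(T+\lambda)\Delta_\lambda(T_{\mathbf x}+\lambda)\|\le\lambda^{-1}\cdot2\lambda\cdot\epsilon\cdot4\lambda=\delta .$$

So the rule has at least $N(t^\lambda,t^\lambda;8\epsilon)/448$ nodes, and (4) completes the proof. ■

### 3.2 Examples

#### 3.2.1 Flat spectra

Let $t$ consist of $p$ ones and $u$ of $q$ ones, followed by zeros. Then

$$N(t,u;\delta)=p\min\{q,\delta^{-2}\}+q\min\{p,\delta^{-2}\}\asymp\min\{pq,\ (p+q)\delta^{-2}\}.$$

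Here the better of the bounds of Richter and of Batson et al. is already optimal.

#### 3.2.2 Polynomial decay

Let $\alpha>1/2$, let $n\ge1$ be an integer, and let $t_j=\min\{1,(n/j)^{2\alpha}\}$. For $0<\delta\le1$, with constants depending only on $\alpha$,

$$N(t,t;\delta)\asymp\min\big\{n\,\delta^{-2},\ n^{2-\frac1{2\alpha}}\,\delta^{-\frac1\alpha}\big\}. \tag{14}$$

To see this, suppose first that $n\delta^2\ge1$. The choice $k=n$ gives $h_j=t_j/\delta^2$, and $\sum_jt_j\asymp n$.

Suppose next that $n\delta^2<1$, and put $M=n(n\delta^2)^{-1/(2\alpha)}>n$. Then $t_jt_k/\delta^2\le n(M/j)^{2\alpha}(n/k)^{2\alpha}$. From this inequality, the choice $k=n$ and (4), we get

$$n\le h_j\le n(M/j)^{\frac{2\alpha}{2\alpha+1}}\quad(j\le M),\qquad h_j\le n(M/j)^{2\alpha}\quad(j>M).$$

Summing over $j$ gives $N\asymp nM$, which proves (14).

Now let $t_j=j^{-2\alpha}$. The case $n=1$ gives, for $\delta\le1/2$,

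$$\ell(t;\delta)\asymp\delta^{-1/\alpha}.$$

Thus integrating all products $(Af)(Af')$ of two functions from the unit ball needs, in the worst case, the same order of nodes as integrating $Af$ against one fixed function. This holds although the range of $A$ is not assumed to be an algebra. If $u_k=k^{-2\alpha'}$ with $\alpha'>1/2$, monotonicity and the first inequality in (4) give $\ell(t,u;\delta)\asymp\delta^{-1/\min\{\alpha,\alpha'\}}$.

For $\lambda=n^{-2\alpha}$, Corollary 9 and (14) give

$$\ell_{\rm reg}(t;\lambda,\epsilon)\asymp\min\big\{n\,\epsilon^{-2},\ n^{2-\frac1{2\alpha}}\epsilon^{-\frac1\alpha}\big\}.$$

Here $n$ has the order of the effective dimension $\sum_jt_j/(t_j+\lambda)$. The first term is the bound that follows from Cohen et al. (2016); see Kacham and Woodruff (2020) for the related problem with a fixed datum. It is sharp until the number of nodes reaches the square of the effective dimension. Beyond that point the optimal error decays like $\ell^{-\alpha}$ instead of $\ell^{-1/2}$.

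#### 3.2.3 Exponential decay

Let $t_j=\exp(-j^\rho)$ with $\rho>0$, and let $L=\log\delta^{-2}$ be large. Every $h_j$ is at most $L^{1/\rho}$, and $h_j\le\exp(-j^\rho/2)$ when $j^\rho\ge2L$. On the other hand, for $k=\lfloor(L/4)^{1/\rho}\rfloor$ and $j\le k$, we have $h_j\ge\min\{k,e^{L/2}\}=k$. Hence

$$\ell(t;\delta)\asymp\big(\log(1/\delta)\big)^{2/\rho}\qquad(\delta\to0).$$

For one fixed datum, the noise level $\delta_1\le\delta$ needs only $O\big((\log(1/\delta))^{1/\rho}\big)$ nodes. So, in contrast with the polynomial case, discretizing the operator costs the square of discretizing the datum.

## Appendix A. Simultaneous sparsification

We prove that several sparsification problems, each with its own tolerance, can be solved by one rule at the sum of their costs.

The method of repeated partial colourings is due to Reis and Rothvoss (2020), and Jambulapati et al. (2024) added linear constraints to it. The use of the trace of the Hessian of a barrier function comes from Pesenti and Vladu (2023) and Lau et al. (2024). Weighted barriers, which replace dimensions by traces, appear in Cohen et al. (2016) and Chkifa et al. (2026). We adapt these ideas so that the costs add over different tolerances.

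**Lemma 10** *For $p$ in a finite set, let $\epsilon_p>0$, and let $\xi_{p1},\dots,\xi_{pn}$ be vectors of a Hilbert space such that $S_p=\sum_i\xi_{pi}\otimes\xi_{pi}\le2I$. Assume that $D=\sum_p\epsilon_p^{-2}\operatorname{Tr}S_p>0$. Let $\mathcal V\subset\mathbb R^n$ be a subspace of codimension at most $n/8$. Then there is $y\in\mathcal V\cap[-1,1]^n$, with at least $n/4$ coordinates equal to $-1$, such that*

$$\Big\|\sum_iy_i\,\xi_{pi}\otimes\xi_{pi}\Big\|\le514\,\epsilon_p\sqrt{D/n}\qquad\text{for all }p. \tag{15}$$

**Proof** Replace the $p$-th space by the span of its vectors, and discard it if the span is trivial. Each $S_p$ is then a positive definite matrix. Take two copies of each space, indexed by $q=(p,\pm)$. On their direct sum, define block diagonal operators $W$ and $Y(y)$ by

$$W_q=\frac{S_p}{2D\epsilon_p^2},\qquad Y_q(y)=\pm\frac1{\epsilon_p}\sqrt{\frac nD}\sum_iy_i\,\xi_{pi}\otimes\xi_{pi}.$$

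Then $\operatorname{Tr}W=1$, and the largest eigenvalue of $Y(y)$ is $\|Y(y)\|$. Consider

$$F(z,y)=z+\operatorname{Tr}\big(W(z-Y(y))^{-1}\big)-\frac{512}n\sum_iy_i^2$$

for $y\in\mathcal V\cap[-1,1]^n$ and $z>\|Y(y)\|$. Since $W$ is positive definite, the sublevel sets of $F$ are compact. Let $(z,y)$ be a minimizer. From $F(z,y)\le F(1,0)=2$ we get $\|Y(y)\|<z\le514$, which gives (15).

It remains to count the coordinates equal to $\pm1$. Let $G=(z-Y(y))^{-1}$. Stationarity in $z$ gives $\operatorname{Tr}(WG^2)=1$, and the Cauchy–Schwarz inequality then gives $\operatorname{Tr}(WG)\le1$. Put

$$b_i=\sum_q\langle G_qW_qG_q\xi_{pi},\xi_{pi}\rangle,\qquad c_i=\sum_q\frac{\langle G_q\xi_{pi},\xi_{pi}\rangle}{D\epsilon_p^2}.$$

All the terms are non-negative, and

$$\sum_ib_i\le2\operatorname{Tr}(WG^2)=2,\qquad\sum_ic_i=2\operatorname{Tr}(WG)\le2.$$

So at most $n/4$ indices have $\max\{b_i,c_i\}>16/n$.

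Suppose that more than $n/2$ indices have $|y_i|<1$. Then the set

$$\mathcal I=\{i:\ |y_i|<1,\ b_i\le16/n,\ c_i\le16/n\}$$

has more than $n/4$ elements. For a unit vector $v\in\mathbb R^n$, the coefficient of $\eta^2$ in the Taylor expansion of $F(z,y+\eta v)$ is $\mathcal Q(v)-512/n$, where

$$\mathcal Q(v)=\operatorname{Tr}\big(WG\,Y(v)\,G\,Y(v)\,G\big)$$

is a non-negative quadratic form. For $i\in\mathcal I$,

$$\mathcal Q(e_i)=\sum_q\frac n{D\epsilon_p^2}\langle G_q\xi_{pi},\xi_{pi}\rangle\langle G_qW_qG_q\xi_{pi},\xi_{pi}\rangle\le n\,b_ic_i\le\frac{256}n .$$

Hence the trace of $\mathcal Q$ on $\mathcal V\cap\mathbb R^{\mathcal I}$ is at most $256|\mathcal I|/n$. This subspace has dimension at least $|\mathcal I|-n/8>|\mathcal I|/2$, so it contains a unit vector $v$ with $\mathcal Q(v)<512/n$. The points $(z,y+\eta v)$ are admissible for small $\eta$ of both signs, and this contradicts minimality.

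Thus at least $n/2$ coordinates of $y$ equal $\pm1$. Replacing $y$ by $-y$ if necessary, at least $n/4$ of them equal $-1$. ■

To pass to general measures we use the theorem of Richter (1957); see also Schmüdgen (2017, Theorem 1.24). It states that, given $m$ integrable real functions on a measure space, some rule with at most $m$ nodes is exact on all of them.

**Proposition 11** *Let $\xi_p$ be finitely many Carleman maps on $(X,\nu)$ with $\|T_{\xi_p}\|\le1$. Let $0<\epsilon_p\le1$ and $D=\sum_p\epsilon_p^{-2}\operatorname{Tr}T_{\xi_p}$. Given integrable functions $w_1,\dots,w_m$, there is a rule with at most*

$$n_*=8(m+1)+10^8D$$

*nodes that is exact on them and satisfies $\|E_{\mathbf x}(\xi_p,\xi_p)\|\le\epsilon_p$ for all $p$.*

**Proof** Let $w_0=\sum_p\epsilon_p^{-2}\|\xi_p\|^2$, so that $\int w_0\,d\nu=D$. If $D=0$, Richter's theorem for $w_0,\dots,w_m$ is enough. Assume that $D>0$.

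We first construct a rule without control of its size. Choose finite rank orthogonal projections $\Pi_p$ with $\int\|(I-\Pi_p)\xi_p\|^2d\nu\le(\epsilon_p/10)^2$. Richter's theorem gives a rule that is exact on $w_0,\dots,w_m$, on the entries of each $\Pi_p\xi_p\otimes\Pi_p\xi_p$, and on each $\|(I-\Pi_p)\xi_p\|^2$. By the Cauchy–Schwarz inequality, both $T_{\xi_p}$ and its discrete counterpart differ from $\Pi_pT_{\xi_p}\Pi_p$ by at most $2\epsilon_p/10+(\epsilon_p/10)^2$. So the errors of this rule are at most $\epsilon_p/2$.

Now suppose that a rule has $n>n_*$ nodes, is exact on $w_0,\dots,w_m$, and has errors at most $\epsilon_p$. Apply Lemma 10 with

$$\xi_{pi}=\sqrt{a_i}\,\xi_p(x_i),\qquad\mathcal V=\Big\{y:\ \sum_iy_ia_iw_k(x_i)=0,\ \ 0\le k\le m\Big\}.$$

The hypotheses hold because $\|S_p\|\le1+\epsilon_p\le2$ and $m+1\le n/8$. Exactness on $w_0$ shows that the number $D$ of the lemma is the present one. Replace $a_i$ by $a_i(1+y_i)$ and delete the nodes of weight zero. The new rule is exact on $w_0,\dots,w_m$ and has at most $3n/4$ nodes. Its errors exceed the old ones by at most $514\,\epsilon_p\sqrt{D/n}$.

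Along any sequence of such steps, the values of $n$ exceed $10^8D$ and decrease by a factor $3/4$ or less. So the total increase of the $p$-th error is at most

$$514\cdot10^{-4}\,\epsilon_p\sum_{k\ge0}(3/4)^{k/2}<\frac{\epsilon_p}2 .$$

The errors therefore stay below $\epsilon_p$, and the step can be repeated until at most $n_*$ nodes remain. ■

## References

F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.*, 18(21):1–38, 2017.

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41(6):1704–1721, 2012.

A. Caponnetto, C. Carmeli, E. De Vito, L. Rosasco, and A. Toigo. Discretization error analysis for Tikhonov regularization. Technical Report DISI-TR-04-04, Università di Genova, 2004.

A. Chkifa, M. Dolbeault, D. Krieg, and M. Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719, 2026.

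A. Cloninger, Q. T. Le Gia, and H. N. Mhaskar. Spectral bounds for kernel quadrature. arXiv:2609.00553, 2026.

M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *Proc. ICALP*, 2016. arXiv:1507.02268.

M. Dolbeault, D. Krieg, and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.*, 63:113–134, 2023.

O. Friedland and P. Youssef. Approximating matrices and convex bodies. *Int. Math. Res. Not.*, 2019.

S. Hayakawa, H. Oberhauser, and T. Lyons. Positively weighted kernel quadrature via subsampling. In *Adv. Neural Inf. Process. Syst.*, 2022.

A. Jambulapati, V. Reis, and K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. In *Proc. SODA*, 2024.

P. Kacham and D. P. Woodruff. Optimal deterministic coresets for ridge regression. In *Proc. AISTATS*, 2020.

D. Krieg and J. Vybíral. New lower bounds for the integration of periodic functions. *J. Fourier Anal. Appl.*, 29, 2023.

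L. C. Lau, R. Wang, and H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.

S. Neumayer, M. Schäfer, and T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

L. Pesenti and A. Vladu. Discrepancy minimization via regularization. In *Proc. SODA*, 2023.

V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In *Proc. SODA*, 2020.

H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Bl. Deutsch. Ges. Versicherungsmath.*, 3:147–162, 1957.

K. Schmüdgen. *The Moment Problem*, volume 277 of *Graduate Texts in Mathematics*. Springer, 2017.
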